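\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{trace}

\title{The critical width for a benign optimization landscape\\
in shallow quadratic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
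\maketitle

\begin{abstract}
We study the training loss of a network with one hidden layer of $k$ quadratic units on $n$
samples in $\R^d$. Soltanolkotabi, Javanmard and Lee showed that this loss has no spurious local
minima when $k\ge 2d$, and later work reached widths of order $\sqrt n$ for randomly perturbed
losses. We determine the exact width needed for generic inputs. Suppose the output layer has
$m\le d$ weights of each sign. If $n\le md-\binom m2$, then for every label vector and almost every
choice of inputs, all second-order critical points of the unperturbed loss have zero training
error. If $m<d$ and $n$ is any larger, local minima with positive error exist for an open set of
labels. The critical width is therefore of order $n/d$, and a bounded number of weights per sample
suffices. We also show that four more units of each sign make the guarantee hold for all label
vectors simultaneously.
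\end{abstract}

\section{Introduction}
\subsection{Motivation}
Local search often trains a neural network to zero error once the number of weights is a small
multiple of the number of samples. One possible explanation is that the loss then has no bad local
minima. Quadratic activations are the basic setting in which this explanation has been made
rigorous. Soltanolkotabi, Javanmard and Lee \cite[Theorem 2.1]{SJL} proved that if the output layer
has at least $d$ positive and $d$ negative weights, then all local minima are global and all
saddles are strict. They also proved that the optimal value is zero for almost all inputs when
$d\le n\le cd^2$.

That theorem asks for $2d^2$ weights however small the data set is. It matches the parameter count
$kd\gtrsim n$ only when $n$ is of order $d^2$, although the experiments in \cite{SJL} suggest that
the parameter count is what matters. The later bound $k\gtrsim\sqrt n$ of Du and Lee \cite{DL} also
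matches the parameter count only in that regime. In this paper we close the gap for generic inputs
and every $n\le d(d+1)/2$.

\subsection{Problem formulation and models}
We use the model of \cite{SJL}. A network with input-to-hidden weights $W\in\R^{k\times d}$, output
weights $v\in\R^k$ and activation $\phi(z)=z^2$ computes
\[
x\mapsto v^T\phi(Wx)=x^TW^TDWx,\qquad D=\diag(v).
\]
The inputs are the columns of $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and the labels form a vector
$y\in\R^n$. With $v$ held fixed, the training loss is
\begin{equation}\label{loss}
\cL(W)=\frac1{2n}\sum_{i=1}^n\big(x_i^TW^TDWx_i-y_i\big)^2 .
\end{equation}
We call $W$ a \emph{second-order critical point} if $\nabla\cL(W)=0$ and $\nabla^2\cL(W)\succeq0$.
``Almost every'' refers to Lebesgue measure. Statements about almost every $X$ thus hold with
probability one whenever the inputs have a joint density, for instance after adding arbitrarily
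small Gaussian noise to any fixed inputs. Our results are expressed through
\[
N_d(m):=md-\binom m2=m(d-m)+\binom{m+1}2,\qquad 0\le m\le d,
\]
which is the dimension of the set of $d\times d$ positive semidefinite matrices of rank $m$.

\section{Main results}
We first locate the critical width when the labels are fixed before the inputs are drawn. We then
let the labels depend on the inputs in an arbitrary way.

\subsection{Global landscape analysis at the critical width}
\begin{theorem}\label{thm:main}
Let $1\le m\le d$, and let $v\in\R^k$ have at least $m$ positive and at least $m$ negative entries.
Assume
\[
n\le N_d(m).
\]
Then for every $y\in\R^n$ and almost every $X\in\R^{d\times n}$, the loss \eqref{loss} has the
following properties.
\begin{itemize}
\item Every local minimum is a global minimum.
\item At every critical point that is not a global minimum, the Hessian has a strictly negative
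eigenvalue.
\item The global minimum is attained and equals zero.
\end{itemize}
\end{theorem}

For $n\le d(d+1)/2$ the smallest admissible value of $m$ is
\[
m_*=\Big\lceil d+\tfrac12-\sqrt{(d+\tfrac12)^2-2n}\,\Big\rceil\le\Big\lceil\frac{2n}{d+1}\Big\rceil ,
\]
and $m_*=\lceil(1+o(1))\,n/d\rceil$ when $n=o(d^2)$. The theorem replaces the width $2d$ of
\cite{SJL} by $2m_*$. In particular a bounded number of hidden units is enough when $n=O(d)$. For
$d=1000$ and $n=10^4$ it gives $k=22$, whereas $k\ge 2d$ means $k\ge2000$ and the condition
$k(k+1)/2>n$ of \cite{DL} means $k\ge141$.

The next result shows that the bound on $n$ cannot be raised by even one sample.

\begin{theorem}\label{thm:sharp}
Let $v$ have $p$ positive and $q$ negative entries, with $m=\min(p,q)$ obeying $1\le m<d$. Assume
$n>N_d(m)$. Then the following holds for almost every $X\in\R^{d\times n}$.
\begin{itemize}
\item For all $y$ in a nonempty open subset of $\R^n$, the loss has a local minimum with strictly
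positive value.
\item If also $n<N_d(m+1)$, the global minimum is zero for every $y$, so these local minima are
spurious.
\end{itemize}
\end{theorem}

By Fubini's theorem, the conclusion of Theorem \ref{thm:main} then fails for a set of label vectors
of positive measure. If $\min(p,q)=0$ or $n>d(d+1)/2$, a set of labels of positive measure cannot
be fitted at all. Hence $2m_*$ is exactly the least width at which some output layer yields the
conclusion of Theorem \ref{thm:main}. By the second item, for $m\le d-2$ it is optimization that
fails first, while the network can still represent every labeling.

\subsection{Global landscape analysis with adversarial labels}
In Theorem \ref{thm:main} the exceptional set of inputs may depend on $y$. Labels that are computed
from the inputs, as in a planted model, call for one exceptional set that serves all labels.

\begin{theorem}\label{thm:unif}
Let $1\le m\le d$ and assume
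\begin{equation}\label{unifcond}
n\le N_d(m)-\min\{d,\;4(d-m)\}.
\end{equation}
Then for almost every $X\in\R^{d\times n}$, the three properties in Theorem \ref{thm:main} hold
simultaneously for all $y\in\R^n$, all $k$, and all $v\in\R^k$ with at least $m$ positive and at
least $m$ negative entries.
\end{theorem}

The case $m=d$ recovers the zero-error guarantee of \cite[Theorem 2.1]{SJL}. Since
$N_d(m)-N_d(m-j)=j(d-m)+\binom{j+1}2$, condition \eqref{unifcond} holds for $m=\min(m_*+4,d)$, and
for $m=m_*+2$ if $m_*<d/2$. By Theorem \ref{thm:sharp}, it is optimal up to at most four units of
each sign. We do not determine the exact threshold in this uniform setting.

\begin{remark}
The first half of \cite[Theorem 2.1]{SJL} allows arbitrary inputs. At the widths considered here
this is impossible. Take $m$ units of each sign and $n=N_{m+2}(m)+1=(m^2+5m+2)/2$ generic inputs in
a subspace of dimension $m+2$. Theorem \ref{thm:sharp}, applied within that subspace, gives
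spurious local minima however large $d$ is.
\end{remark}

\begin{remark}
Like \cite[Theorem 2.1]{SJL}, our theorems are qualitative. They do not bound the negative
curvature at saddles, and we make no claim about running times.
\end{remark}

\section{Related work}
Most landscape results for quadratic networks require width at least $d$. Besides \cite{SJL}, these
include the absence of spurious valleys \cite{VBB}, a guarantee at $k\ge d$ when the input norm is
added as a regressor \cite{KLD}, and analyses of planted models \cite{GKZ,SVZ}. Ge, Wang and Zhao
\cite{GWZ} obtain efficient memorization at width about $2d$. Their result is quantitative, which
ours are not, but it does not reduce the width.

The closest results below width $d$ come from the Burer--Monteiro approach to semidefinite
programming. Building on Boumal, Voroninski and Bandeira \cite{BVB}, Du and Lee \cite{DL} proved
that the landscape is benign when $k(k+1)/2>n$. They allow arbitrary data, take all output weights
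equal to one, and add weight decay and a random linear function of $W^TW$ to the loss; see also
\cite{BBJN}. Cifuentes \cite{Cif} obtained the same rank bound for a fixed cost and generic
constraints, including matrix sensing with a difference of two factored semidefinite matrices.
Section 2.2 of \cite{MZ} is a recent account of such bounds. These proofs show that a second-order
critical point has a rank-deficient factor, and for general semidefinite programs the resulting
rank $\sqrt{2n}$ is essentially optimal \cite{WW}. We go below it by using the absence of a linear
cost, the presence of both signs in $v$, and the rank-one form of the measurements.

Small ranks also suffice in low-rank recovery, under restricted isometry \cite{MZ} or with random
rank-one measurements \cite{McR}. There the labels come from a low-rank ground truth, and there are
enough samples to identify it. We treat arbitrary labels and underdetermined systems.

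For other activations, several results reach or approach the scale $kd\approx n$. They concern the
existence of interpolating weights \cite{MT}, training in the kernel regime \cite{Dan,MoZ}, or the
absence of bad minima in most activation regions of a ReLU network \cite{KMTM}. They do not describe
all critical points.

Some ingredients of our proofs have precedents. Transversality to the manifolds of matrices of
fixed rank underlies the generic nondegeneracy of semidefinite programs \cite{AHO}. Lemma
\ref{lem:trans} is a version for rank-one measurements, where sparse combinations must be excepted.
Lemma \ref{lem:sard} uses Sard's theorem much as \cite[Proposition 1]{Cif} does. Testing the
Hessian along the kernel of the Jacobian is standard \cite{BVB,SJL}, and Legat, Yuan and Parrilo
\cite{LYP} used the structure of this kernel to go below rank $\sqrt{2n}$ for univariate sums of
squares.

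\section{Preliminaries and notations}
\subsection{Notations}
We write $\Sym^d$ for the symmetric $d\times d$ matrices and $\circ$ for the entrywise product. We
say $X$ is in \emph{general position} if every set of at most $d$ of its columns is linearly
independent. Define the mutually adjoint maps
\[
\cA(M)=(x_i^TMx_i)_{i=1}^n\quad(M\in\Sym^d),\qquad S(r)=\sum_{i=1}^nr_ix_ix_i^T\quad(r\in\R^n).
\]
If $V\in\R^{m\times d}$ has rank $m$ and row space $K$, let
\[
\cT_K=\{V^TA+A^TV:\ A\in\R^{m\times d}\}=\{\Delta\in\Sym^d:\ u^T\Delta u=0\text{ for all }u\perp K\}.
\]
This space has dimension $N_d(m)$, and $S\in\Sym^d$ is orthogonal to it if and only if $SK=0$. It
is the tangent space to the symmetric matrices of rank $m$ at any matrix with range $K$.

Deleting the units with $v_\ell=0$ and rescaling the other rows of $W$ changes none of the
properties under study. We therefore assume $v\in\{\pm1\}^k$, so that $D$ is invertible. We fix $m$
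positive and $m$ negative units, and denote the corresponding blocks of rows of $W$ by
$W_+,W_-\in\R^{m\times d}$.

\subsection{Derivative calculations}
Let $F(W)=\cA(W^TDW)$. Its Jacobian is $J_W(U)=(2x_i^TW^TDUx_i)_{i=1}^n$. With the residual
$r=F(W)-y$ and $S=S(r)$, we have
\begin{align}
\nabla\cL(W)&=\tfrac2n\,DWS,\label{grad}\\
\nabla^2\cL(W)[U,U']&=\tfrac2n\tr\big(U'^TDUS\big)+\tfrac1n\langle J_W(U),J_W(U')\rangle.\label{hess}
\end{align}
Likewise, a vector $r'\in\R^n$ is orthogonal to the range of $J_W$ if and only if $WS(r')=0$.

\subsection{Useful facts about genericity}
We use two standard tools.

\emph{Parametric transversality} \cite[Chapter 2, \S3]{GP}. Let $g(\xi,\theta)$ be a smooth
submersion from an open subset of $\R^{a}\times\R^{a'}$ to a Euclidean space, and let $\cM$ be a
submanifold of that space. Then for almost every $\theta$ the map $g(\cdot,\theta)$ is transverse to
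$\cM$. That is, whenever $g(\xi,\theta)\in\cM$, no nonzero normal vector to $\cM$ at this point is
orthogonal to the range of $\partial_\xi g(\xi,\theta)$.

\emph{Semialgebraic dimension} \cite[Chapters 2 and 9]{BCR}. Sets defined by first-order formulas in
polynomial equations and inequalities are semialgebraic. This covers all exceptional sets below,
which are in particular measurable. A semialgebraic set has measure zero if and only if it has
positive codimension, and the dimension of a finite union is the largest dimension of its members.
If a semialgebraic map from $\mathcal P$ onto $\mathcal Q$ has all fibers of dimension at most
(respectively, at least) $f$, then $\dim\mathcal P$ is at most (respectively, at least)
$\dim\mathcal Q+f$.

We also need an elementary observation.

\begin{lemma}\label{lem:eval}
Let $\cT\subseteq\Sym^d$ be a subspace of dimension $N$, and let $\ell_x\in\cT^*$ be the functional
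$\Delta\mapsto x^T\Delta x$.
\begin{itemize}
\item[(a)] Any fixed $j$ independent functionals form a basis of $\cT^*$ together with
$\ell_{u_1},\dots,\ell_{u_{N-j}}$, for almost every $(u_1,\dots,u_{N-j})$.
\item[(b)] If $n>N$, then for almost every $X$ the $\ell_{x_i}$ span $\cT^*$ and satisfy a linear
relation in which all $n$ coefficients are nonzero.
\end{itemize}
\end{lemma}
\begin{proof}
A family that does not span $\cT^*$ vanishes at some $\Delta\ne0$, while $\ell_u(\Delta)\neq0$ for
almost every $u$. Adding one point at a time proves (a). Hence, for almost every $X$, any $N$ of the
$\ell_{x_i}$ form a basis. Each index then occurs in some relation, and a generic combination of
these relations proves (b).
\end{proof}

\section{Proof of the critical width results}
\subsection{Key lemmas on second-order critical points}
Our aim here is to show that a second-order critical point can misfit only inputs on which all
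hidden units vanish. The first lemma concerns the inputs alone.

\begin{lemma}\label{lem:trans}
Almost every $X$ is in general position and has the following property. If $r\in\R^n$ has at least
$d$ nonzero entries, and $\Delta\in\Sym^d$ obeys $\cA(\Delta)=0$ and $\Delta S(r)=0$, then
$\Delta=0$.
\end{lemma}
\begin{proof}
Consider $g(r,X)=X\diag(r)X^T\in\Sym^d$ on the open set where $X$ is in general position and
$|\supp r|\ge d$. Its derivative in the direction $\dot X$ is $B+B^T$ with $B=\dot X\diag(r)X^T$.
As $\diag(r)X^T$ has rank $d$, the matrix $B$ can be arbitrary, so $g$ is a submersion. Thus for
almost every $X$ the map $r\mapsto S(r)$, restricted to $|\supp r|\ge d$, is transverse to each of
the $d+1$ manifolds of symmetric matrices of fixed rank. The normal space to such a manifold at $S$
is $\{\Delta:\Delta S=0\}$. The orthogonal complement of the range of $\partial_rg$ is $\ker\cA$.
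Transversality says that these two spaces meet only in zero.
\end{proof}

We call such $X$ \emph{regular}. We record that
\begin{equation}\label{indep}
\text{if $X$ is regular and $n\le d(d+1)/2$, then $S(r)\ne0$ for all $r\neq0$.}
\end{equation}
Indeed, suppose $S(r)=0$ and $r\ne0$. General position forces $|\supp r|\ge d$, so Lemma
\ref{lem:trans} shows that $\cA$ is injective. Its range then has dimension $d(d+1)/2\ge n$, yet is
orthogonal to $r$, which is impossible.

\begin{lemma}\label{lem:flat}
Let $W$ be a second-order critical point with residual $r$. If $J_W(U)=0$ and $U^TDU=0$, then
$US(r)=0$.
\end{lemma}
\begin{proof}
By \eqref{hess}, $\nabla^2\cL(W)[U,U]=0$. Since the Hessian is positive semidefinite, it follows
that $\nabla^2\cL(W)[U,U']=0$ for all $U'$. By \eqref{hess} again, $DUS(r)=0$.
\end{proof}

Moving the positive and the negative units by the same amount gives a linear space of directions
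with $U^TDU=0$. This lets us combine the two lemmas.

\begin{proposition}\label{pro:sparse}
Let $X$ be regular, $n\le N_d(m)$, and $y$ arbitrary. Let $W$ be a second-order critical point with
residual $r\ne0$, and put $V=W_+-W_-$. Then:
\begin{itemize}
\item[(a)] $\rank V=m$.
\item[(b)] $Wx_j=0$ for all $j\in\supp r$.
\item[(c)] If $A\in\R^{m\times d}$ obeys $\langle Vx_i,Ax_i\rangle=0$ for all $i$, then $Ax_j=0$ for
all $j\in\supp r$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $S=S(r)$. We have $S\neq0$ by \eqref{indep}. By \eqref{grad}, $WS=0$ and hence $VS=0$. Given
$A\in\R^{m\times d}$, let $U$ have blocks $U_+=U_-=A$ and zero rows elsewhere. Then $U^TDU=0$ and
$J_W(U)_i=2\langle Vx_i,Ax_i\rangle$. Lemma \ref{lem:flat} gives
\begin{equation}\label{star}
\langle Vx_i,Ax_i\rangle=0\ \text{ for all }i\quad\Longrightarrow\quad AS=0 .
\end{equation}
If $V^Ta=0$ for some $a\ne0$, then \eqref{star} with $A=au^T$ gives $u^TS=0$ for every $u\in\R^d$.
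This contradicts $S\ne0$ and proves (a).

Let $K$ be the row space of $V$. Since $SK=0$, the space $\cA(\cT_K)$ is orthogonal to $r$. Its
dimension is thus at most $n-1<N_d(m)=\dim\cT_K$. So there is a nonzero $\Delta=V^TA+A^TV$ with
$\cA(\Delta)=0$. By \eqref{star} we have $AS=0$, and together with $VS=0$ this gives $\Delta S=0$.
Lemma \ref{lem:trans} now forces $|\supp r|<d$.

The vectors $x_j$, $j\in\supp r$, are therefore independent, and the range of $S$ is their span.
Part (b) follows from $WS=0$, and part (c) from \eqref{star}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Proof of no spurious local minima and strict saddles}
We show that every second-order critical point has zero residual, which implies the first two
properties. The next lemma lets us correct a misfitted sample without changing the other
predictions to first order. It is the only step that needs $y$ to be fixed.

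\begin{lemma}\label{lem:sard}
Fix $y$. For almost every $X$ the following holds for all $W$. Let $I=\{i:Wx_i=0\}$, and suppose
that $F(W)_i=y_i$ and $W^TDWx_i\ne0$ for all $i\notin I$. Then $U\mapsto(J_W(U)_i)_{i\notin I}$ maps
$\mathcal W_I=\{U:Ux_i=0\text{ for all }i\in I\}$ onto $\R^{I^c}$.
\end{lemma}
\begin{proof}
Fix a proper subset $I$ of $\{1,\dots,n\}$ and the vectors $(x_i)_{i\in I}$, which fixes
$\mathcal W_I$. Consider
\[
g\big(W,(x_i)_{i\notin I}\big)=(x_i^TW^TDWx_i)_{i\notin I}
\]
on the open subset of $\mathcal W_I\times(\R^d)^{I^c}$ where $W^TDWx_i\neq0$ for all $i\notin I$.
The $i$th component has nonzero gradient in $x_i$ and does not involve the other inputs. So $g$ is a
submersion. Apply parametric transversality with $\cM$ the single point $(y_i)_{i\notin I}$.
Fubini's theorem and a union over the finitely many sets $I$ finish the proof.
\end{proof}

Let $X$ be regular and satisfy Lemma \ref{lem:sard}. Suppose $W$ is a second-order critical point
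with $r\ne0$, and let $I=\{i:Wx_i=0\}$. By Proposition \ref{pro:sparse}, $\supp r\subseteq I$ and
$W\ne0$. General position then gives $|I|<d$, so the vectors $(x_i)_{i\in I}$ are independent.

We check the hypotheses of Lemma \ref{lem:sard}. Let $i\notin I$ and $a=Wx_i\neq0$. We know that
$r_i=0$. Suppose $W^TDa=0$. Then $a^TDa=0$, so every $U=au^T$ obeys $J_W(U)=0$ and $U^TDU=0$. Lemma
\ref{lem:flat} gives $S(r)=0$, contrary to \eqref{indep}. Hence $W^TDWx_i\ne0$.

Now fix $j\in\supp r$. As $D$ has entries of both signs, there is $h\in\R^k$ with $r_j\,h^TDh<0$.
Choose $U$ with $Ux_j=h$ and $Ux_i=0$ for $i\in I\setminus\{j\}$. By Lemma \ref{lem:sard} we can add
an element of $\mathcal W_I$ to $U$ so that $J_W(U)_i=0$ for $i\notin I$. The same equality holds
for $i\in I$ because $Wx_i=0$. Therefore \eqref{hess} gives
\[
\nabla^2\cL(W)[U,U]=\frac2n\sum_{i\in I}r_i(Ux_i)^TD(Ux_i)=\frac2n\,r_j\,h^TDh<0,
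\]
a contradiction.

\subsubsection{Proof of zero training error}
The loss is not coercive, so the existence of a minimizer needs its own argument. The following
statement completes the proof of Theorem \ref{thm:main}, and also serves for the other two theorems.

\begin{proposition}\label{pro:onto}
Suppose that $m=d$ and $n\le N_d(d)$, or that $1\le m<d$ and $n<N_d(m+1)$. Then for almost every
$X$ the map $F$ is onto $\R^n$, using only the rows in $W_+$ and $W_-$.
\end{proposition}
\begin{proof}
We may take $k=2m$. If $m=d$, every symmetric matrix has the form $W^TDW$, and $\cA$ is onto by
\eqref{indep}.

Let $m<d$. Surjectivity survives the deletion of samples, so we may assume that
$n=N_d(m+1)-1=(d-m)+N_d(m)-1$. Fix independent $x_1,\dots,x_{d-m}$, and let $V\in\R^{m\times d}$ have
as row space their orthogonal complement $K$. For $j\le d-m$, the map $\Delta\mapsto\Delta x_j$ is
not identically zero on $\cT_K$. Let $\lambda_j\in\cT_K^*$ be a nonzero coordinate of this map. By
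Lemma \ref{lem:eval}(a), for almost every choice of the remaining $N_d(m)-1$ inputs, each
$\lambda_j$ forms a basis of $\cT_K^*$ together with $(\ell_{x_i})_{i>d-m}$. We may also assume that
$Vx_i\ne0$ for $i>d-m$, and that $X$ is regular.

Let $\Delta=V^TA+A^TV\neq0$ lie in the common kernel of $(\ell_{x_i})_{i>d-m}$. Then
$\cA(\Delta)=0$, and $\Delta x_j\ne0$ for $j\le d-m$. Set $W_\pm=(A\pm V)/\sqrt2$, so that
$W^TDW=\Delta$ and $F(W)=0$. No input obeys $Wx_i=0$, since this would give both $Vx_i=0$ and
$\Delta x_i=0$.

Suppose $J_W$ is not onto. Then $WS(r)=0$ for some $r\ne0$, so $\Delta S(r)=0$, and Lemma
\ref{lem:trans} gives $|\supp r|<d$. Then $Wx_i=0$ for $i\in\supp r$, which we have excluded. So
$J_W$ is onto, and the image of $F$ contains a neighborhood of $F(W)=0$. Since $F$ is homogeneous,
its image is $\R^n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
The second item follows from Proposition \ref{pro:onto}. The first rests on the following lemma,
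proved in Appendix \ref{app:exist}.

\begin{lemma}\label{lem:exist}
Let $1\le m<d$ and $n>N_d(m)$. For almost every $X$ there is $r\in\R^n$ such that $S(r)\preceq0$,
the kernel $K$ of $S(r)$ has dimension $m$, and $\cA$ is injective on $\cT_K$.
\end{lemma}

Replacing $(v,y)$ by $(-v,-y)$ if needed, assume $p=m$. Let $\cM$ be the manifold of positive
semidefinite matrices of rank $m$. Put $f_y(M)=\frac12\|\cA(M)-y\|^2$, so that
$n\cL(W)=f_y(W^TDW)$. Take $r,K$ from Lemma \ref{lem:exist}, a matrix $M_0\in\cM$ with range $K$,
and $y^0=\cA(M_0)-\epsilon r$.

The gradient $\nabla f_{y^0}(M_0)=\epsilon S(r)$ is orthogonal to $\cT_K$, so $M_0$ is a critical
point of $f_{y^0}|_\cM$. The Hessian of this restriction is
$\Delta\mapsto\|\cA(\Delta)\|^2+O(\epsilon)\|\Delta\|^2$ on $\cT_K$. Fix $\epsilon>0$ small enough
that it is positive definite. By the implicit function theorem, for all $y$ near $y^0$ the function
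$f_y|_\cM$ has a local minimum $M_y$ that depends continuously on $y$, with $M_{y^0}=M_0$. The matrix
$S_y=\nabla f_y(M_y)$ vanishes on the range of $M_y$, and by continuity it has $d-m$ negative
eigenvalues. Hence $S_y$ is negative definite on $\ker M_y$. In particular $S_y\neq0$, so
$f_y(M_y)>0$.

Use block coordinates adapted to $\mathrm{range}(M_y)\oplus\ker M_y$. Every symmetric $M$ near $M_y$
can be written as
\[
M=M'-\begin{bmatrix}0&0\\0&Q\end{bmatrix},
\]
where $M'\in\cM$ is near $M_y$ and $-Q$ is the Schur complement of the upper left block of $M$. That
block is positive definite of size $m$. If $M=W^TDW$, then $M$ has at most $m$ positive eigenvalues,
so $Q\succeq0$. The lower right block $G$ of $\nabla f_y(M')$ is negative definite by continuity.
Convexity of $f_y$ now gives
\[
f_y(M)\ge f_y(M')-\langle G,Q\rangle\ge f_y(M')\ge f_y(M_y).
\]
Thus any $W$ with $W_+^TW_+=M_y$ and zero rows elsewhere is a local minimum of $\cL$ with positive
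value. \qed

\section{Proof of the adversarial label result}
\subsection{Key proposition on the corank of the Jacobian}
When the labels depend on the inputs, Lemma \ref{lem:sard} is no longer available. We replace it by
a bound on the number of linear relations among the rows of the Jacobian, valid for all weights at
once. For $V\in\R^{m\times d}$ define the linear space
\[
\cC(V,X)=\Big\{c\in\R^n:\ \sum_{i=1}^nc_i(Vx_i)x_i^T=0,\ \text{ and $c_i=0$ whenever }Vx_i=0\Big\}.
\]

\begin{proposition}\label{pro:corank}
Let $d=m+b$ with $m\ge1$ and $b\ge0$. Put $N=N_d(m)$ and assume
\begin{equation}\label{delta}
\delta:=N+m-n\ \ge\ \min\{b+m+2,\ 4b+5\}.
\end{equation}
Then for almost every $X\in\R^{d\times n}$, we have $\dim\cC(V,X)<m$ for all $V\in\R^{m\times d}$ of
rank $m$.
\end{proposition}

\subsection{Proof of Proposition \ref{pro:corank}}
The proof is a dimension count in four steps.
\begin{enumerate}
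\item \emph{(Fixing the weights.)} We reduce to $V=[I_m\ 0]$, at a cost of $mb$ parameters.
\item \emph{(Free subspaces.)} We show that relations which are nondegenerate in a suitable sense
impose $N$ independent conditions each on $X$.
\item \emph{(Minimal non-free subspaces.)} We show that a minimal degeneracy imposes new conditions
on every input it involves.
\item \emph{(Combining the counts.)} In both cases the conditions outnumber the parameters.
\end{enumerate}

\subsubsection{Fixing the weights}
Let $\cC(X)=\cC([I_m\ 0],X)$, and let $\cB$ be the set of $X$ in general position with
$\dim\cC(X)\ge m$. The space $\cC(V,X)$ depends on $V$ only through its row space. After permuting
coordinates we may thus take $V=[I_m\ G]$ with $G\in\R^{m\times b}$, and then
\[
\cC(V,X)=\cC\left(\begin{bmatrix}I_m&G\\0&I_b\end{bmatrix}X\right).
\]
So the exceptional $X$ in general position are covered by finitely many semialgebraic images of
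$\cB\times\R^{m\times b}$. It suffices to prove that
\begin{equation}\label{goal}
\operatorname{codim}\cB>mb .
\end{equation}

Let $Z=[z_1,\dots,z_n]\in\R^{m\times n}$ consist of the first $m$ rows of $X$, and
$Y\in\R^{b\times n}$ of the others. For a subspace $C\subseteq\R^n$ define the linear map
\[
\pi_{C,Z}:C\otimes\R^m\to\R^n,\qquad c\otimes a\mapsto c\circ(Z^Ta).
\]
We call $C$ \emph{free} if $\pi_{C,Z}$ is injective. This is an open condition on $C$. If
$C\subseteq\cC(X)$, then every row of $X$ is orthogonal to the range of $\pi_{C,Z}$. In particular
$Z\diag(c)Z^T=0$ for $c\in C$.

Let $X$ be in general position and $0\ne c\in\cC(X)$. Since $\sum_i(c_iz_i)x_i^T=0$ and
$c_iz_i\neq0$ on $\supp c$, the inputs indexed by $\supp c$ are dependent. There are thus more than
$d$ of them, and so
\begin{equation}\label{span}
(x_i)_{i\in\supp c}\ \text{ spans }\R^d .
\end{equation}
Consequently $(z_i)_{i\in\supp c}$ spans $\R^m$, and every line in $\cC(X)$ is free.

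\subsubsection{Free subspaces}
\begin{lemma}\label{lem:quad}
Fix $C\subseteq\R^n$ of dimension $e$, and let $s\ge1$. The set of $Z\in\R^{s\times n}$ such that
$\pi_{C,Z}$ is injective on $C\otimes\R^s$ and $Z\diag(c)Z^T=0$ for all $c\in C$ has dimension at
most $sn-e\binom{s+1}2$.
\end{lemma}
\begin{proof}
Let $c^1,\dots,c^e$ be a basis of $C$. It suffices to show that the map
$Z\mapsto(Z\diag(c^j)Z^T)_{j\le e}\in(\Sym^s)^e$ is a submersion wherever $\pi_{C,Z}$ is injective.
If $(P_1,\dots,P_e)$ is orthogonal to the range of its derivative, then $\sum_jP_jZ\diag(c^j)=0$.
The $l$th row of this identity says that $\sum_jc^j\otimes(\text{row $l$ of }P_j)$ lies in the kernel
of $\pi_{C,Z}$. Hence every $P_j$ is zero.
\end{proof}

\begin{lemma}\label{lem:free}
Fix $I\subseteq\{1,\dots,n\}$ with $|I|=t$, and $1\le e\le e'$. Consider the set of $X$ for which
$\cC(X)\cap\R^I$ has an $e'$-dimensional subspace that contains a free subspace of dimension $e$.
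This set has codimension at least $e(N-t+e')$.
\end{lemma}
\begin{proof}
We count the pairs $(X,C)$ with $C\subseteq\cC(X)\cap\R^I$ free of dimension $e$. The choice of $C$
has dimension $e(t-e)$. Given $C$, Lemma \ref{lem:quad} bounds the dimension of the choice of $Z$
by $mn-e\binom{m+1}2$. Given $C$ and $Z$, each of the $b$ rows of $Y$ is orthogonal to a space of
dimension $em$. As $N=\binom{m+1}2+mb$, the pairs form a set of dimension at most $dn-eN+e(t-e)$.
Freeness is an open condition, so the fiber over each $X$ in the statement has dimension at least
$e(e'-e)$. Subtracting gives the claim.
\end{proof}

\subsubsection{Minimal non-free subspaces}
Call $C$ \emph{minimal non-free} if it is not free but all of its proper subspaces are. Its
\emph{type} is $(e,\kappa,I)$, where $e=\dim C$, $\kappa=\dim\ker\pi_{C,Z}\geq1$, and $I$ is the union
of the supports of its elements. We write $t=|I|$.

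\begin{lemma}\label{lem:minimal}
Consider the pairs $(X,C)$ with $X$ in general position and $C\subseteq\cC(X)$ minimal non-free of a
given type $(e,\kappa,I)$. If such a pair exists, then
\begin{equation}\label{constraints}
e\ge2,\qquad 1\le\kappa\le m-1,\qquad em-\kappa+m+b\le t\le n .
\end{equation}
The set of these pairs has dimension at most
\begin{equation}\label{pairs}
dn+e(t-e)+\kappa(em-\kappa)-\kappa t-e\binom{m-\kappa+1}2-(em-\kappa)b .
\end{equation}
\end{lemma}
\begin{proof}
Lines in $\cC(X)$ are free, so $e\ge2$. The range of $\pi_{C,Z}$ is a subspace of $\R^I$ of
dimension $em-\kappa$. It is orthogonal to the rows of the matrix $(x_i)_{i\in I}$, which has rank
$m+b$ by \eqref{span}. This gives the lower bound on $t$.

Choose a basis $c^1,\dots,c^e$ of $C$ and put $\gamma_i=(c^1_i,\dots,c^e_i)^T$. This vector is
nonzero for $i\in I$. Identify $C\otimes\R^m$ with $\R^{m\times e}$, so that
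\[
\cK:=\ker\pi_{C,Z}=\{M\in\R^{m\times e}:\ z_i^TM\gamma_i=0\text{ for all }i\}.
\]
A matrix of rank less than $e$ lies in $C'\otimes\R^m$ for a proper subspace $C'$ of $C$. By
minimality, every nonzero $M\in\cK$ has rank $e$. For $i\in I$ the map $M\mapsto M\gamma_i$ is
therefore injective on $\cK$. Its image $L_i=\cK\gamma_i\subseteq\R^m$ has dimension $\kappa$ and is
orthogonal to $z_i$. Since $z_i\ne0$ for $i\in I$, we get $\kappa\le m-1$.

The choice of $(C,\cK)$ has dimension at most $e(t-e)+\kappa(em-\kappa)$. Fix such a choice, which
fixes the spaces $L_i$. Pick $R\in\R^{m\times(m-\kappa)}$ whose range is complementary to every
$L_i$, $i\in I$, and put $\widetilde Z=R^TZ$. If $M\in\cK$ has all its columns in the range of $R$,
then $M\gamma_i\in L_i\cap\mathrm{range}(R)=\{0\}$ for $i\in I$, so $M=0$. Hence
$\pi_{C,\widetilde Z}$ is injective. Also $\widetilde Z\diag(c)\widetilde Z^T=0$ for $c\in C$. By
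Lemma \ref{lem:quad}, the choice of $\widetilde Z$ has dimension at most
$(m-\kappa)n-e\binom{m-\kappa+1}2$.

For $i\in I$, the vector $z_i$ is determined by $R^Tz_i$, because $z_i\perp L_i$. Each of the other
$n-t$ columns of $Z$ needs $\kappa$ further coordinates. So the choice of $Z$ has dimension at most
$mn-\kappa t-e\binom{m-\kappa+1}2$. Finally, each row of $Y$ is orthogonal to a space of dimension
$em-\kappa$ determined by $C$ and $Z$. Adding these dimensions gives \eqref{pairs}.
\end{proof}

\subsubsection{Combining the counts}
Put $e_0=\lfloor mb/\delta\rfloor+1$. Then $(e_0-1)\delta\le mb<e_0\delta$, and $e_0\le m$ because
$\delta>b$. Let $X\in\cB$, and let $C_*$ be an $m$-dimensional subspace of $\cC(X)$.

\medskip
\noindent\textbf{Case I:} $C_*$ contains a free subspace of dimension $e_0$. By Lemma \ref{lem:free}
with $t=n$ and $e'=m$, such $X$ lie in a set of codimension at least $e_0\delta>mb$.

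\medskip
\noindent\textbf{Case II:} every $e_0$-dimensional subspace of $C_*$ contains a minimal non-free
subspace. There are finitely many types. So for some type $(e,\kappa,I)$ with $e\le e_0$, the
$e_0$-dimensional subspaces of $C_*$ that contain a minimal non-free subspace of this type form a
set of full dimension $e_0(m-e_0)$. Those containing a given $e$-dimensional subspace form a set of
dimension $(e_0-e)(m-e_0)$. Hence the minimal non-free subspaces of $C_*$ of this type form a set of
dimension at least $e(m-e_0)$.

We treat each type separately. The hyperplanes of a minimal non-free subspace are free. So if
$(e-1)(N-t+e)>mb$, Lemma \ref{lem:free} places $X$ in a set of codimension greater than $mb$.
Otherwise we subtract the fiber dimension $e(m-e_0)$ from \eqref{pairs}. This places $X$ in a set of
codimension at least
\begin{equation}\label{Psi}
\Psi:=e(m-e_0)-e(t-e)-\kappa(em-\kappa)+\kappa t+e\binom{m-\kappa+1}2+(em-\kappa)b .
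\end{equation}
It remains to apply the following elementary inequality, proved in Appendix \ref{app:num}.

\begin{lemma}\label{lem:num}
Assume \eqref{delta}, \eqref{constraints}, $e\le e_0$ and $(e-1)(N-t+e)\le mb$. Then $\Psi>mb$.
\end{lemma}

Thus $\cB$ is covered by finitely many sets of codimension greater than $mb$. This proves
\eqref{goal} and the proposition. \qed

\subsection{Proof of Theorem \ref{thm:unif}}
By Proposition \ref{pro:onto}, it suffices to show that for almost every $X$ there are no $y$, $v$
and second-order critical point $W$ with $r\ne0$. If $m=d$, this holds for every regular $X$, since
parts (a) and (b) of Proposition \ref{pro:sparse} are then incompatible.

Let $m<d$. For each $j$, let the columns of $E_j\in\R^{d\times(d-1)}$ be an orthonormal basis of
$x_j^\perp$, chosen as a measurable function of $x_j$. Put
$X^{(j)}=(E_j^Tx_i)_{i\ne j}\in\R^{(d-1)\times(n-1)}$. For matrices of this size we have $b=d-1-m$,
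and by \eqref{unifcond},
\[
\delta=N_{d-1}(m)+m-(n-1)=N_d(m)-n+1\ge\min\{b+m+2,\ 4b+5\}.
\]
By Fubini's theorem, almost every $X$ is regular and such that all of $X^{(1)},\dots,X^{(n)}$
satisfy the conclusion of Proposition \ref{pro:corank}. Fix such an $X$. This choice involves
neither $y$ nor $v$.

Suppose $W$ is a second-order critical point with $r\ne0$. Let $V=W_+-W_-$ and $j\in\supp r$. By
Proposition \ref{pro:sparse}(c), for every $a\in\R^m$ the functional $A\mapsto a^TAx_j$ vanishes on
the common kernel of the functionals $A\mapsto\langle Vx_i,Ax_i\rangle$. It is therefore a linear
combination of them:
\begin{equation}\label{dual}
ax_j^T=\sum_{i:\,Vx_i\ne0}c_i(a)\,(Vx_i)x_i^T .
\end{equation}
We may choose $a\mapsto c(a)$ to be linear, with $c_i(a)=0$ when $Vx_i=0$. By \eqref{dual} this map
is injective.

By parts (a) and (b) of Proposition \ref{pro:sparse}, $V$ has rank $m$ and $Vx_j=0$. So $j$ does not
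occur in the sum, $V'=VE_j$ has rank $m$, and $V'E_j^Tx_i=Vx_i$ for all $i$. Multiplying
\eqref{dual} on the right by $E_j$ shows that $(c_i(a))_{i\neq j}\in\cC(V',X^{(j)})$ for every $a$.
Hence $\dim\cC(V',X^{(j)})\ge m$, which contradicts the choice of $X$. \qed

\appendix
\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}
Put $s=\binom{m+1}2$ and $N=N_d(m)=m(d-m)+s$. The hypotheses give $n>d$, $n>2m$ and $n-(d-m)>s$.
For almost every $X$, we construct an $(n-s)$-dimensional family of vectors $r$ with the first two
required properties. We then show that injectivity fails only on a set of smaller dimension.

\medskip
\noindent\textbf{A family of semidefinite matrices.}
Let $r^0$ have its first $d-m$ entries equal to $-1$ and the others equal to zero. Then
$S(r^0)\preceq0$ has the $m$-dimensional kernel $K_0=\{x_1,\dots,x_{d-m}\}^\perp$. Let
$z_i\in\R^m$ be the projection of $x_i$ onto $K_0$, written in an orthonormal basis. For $r$ near
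$r^0$, the block of $S(r)$ on $K_0^\perp$ is negative definite. Let $\sigma(r)\in\Sym^m$ be its Schur
complement. When $\sigma(r)=0$, the matrix $S(r)$ is negative semidefinite with a kernel of
dimension $m$.

We have $\sigma(r^0)=0$, and the derivative of $\sigma$ at $r^0$ is
$\dot r\mapsto\sum_{i>d-m}\dot r_iz_iz_i^T$. Apply Lemma \ref{lem:eval}(b) to $\Sym^m$ and the
points $(z_i)_{i>d-m}$. For almost every $X$, the derivative is onto, and its kernel contains a
vector with $\dot r_i\ne0$ for all $i>d-m$. Hence $\{\sigma=0\}$ is a manifold of dimension $n-s$
near $r^0$. Moving along a curve tangent to $\dot r$ shows that the vectors with no zero entry form
a nonempty open subset of this manifold.

\medskip
\noindent\textbf{Generic injectivity.}
Let $\mathcal P$ be the set of triples $(X,r,K)$ such that $X$ is in general position, $r$ has no
zero entry, $\dim K=m$, $S(r)K=0$, and $\cA$ is not injective on $\cT_K$. We claim that
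\begin{equation}\label{dimP}
\dim\mathcal P<dn+n-s .
\end{equation}
Given this, the fiber of $\mathcal P$ over almost every $X$ has dimension less than $n-s$. It cannot
contain the family constructed above, and the lemma follows.

Fix $r$ and $K$. After a rotation, $K$ is spanned by the first $m$ coordinate vectors. Let
$\mathcal Y$ be the set of $\widetilde X\in\C^{d\times n}$ whose first $m$ rows form a matrix $Z$ of
rank $m$ with $Z\widetilde X^T=0$. The matrices $Z\in\C^{m\times n}$ of rank $m$ with $ZZ^T=0$ form a
smooth variety of dimension $mn-s$. Since $n>2m$, Witt's extension theorem shows that it is a single
orbit of the connected group $SO_n(\C)$, so it is irreducible. The set $\mathcal Y$ is a vector
bundle of rank $(d-m)(n-m)$ over it. Hence $\mathcal Y$ is irreducible of dimension $dn-N$.

Let $\mathcal Y_0\subseteq\mathcal Y$ be the Zariski closed subset on which the functionals
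$\Delta\mapsto\tilde x_i^T\Delta\tilde x_i$ fail to span the dual of $\cT_K\otimes\C$. This rank
condition is unaffected by scaling the columns by nonzero numbers. By Lemma \ref{lem:eval}(b), there
are real vectors $u_1,\dots,u_n$ whose functionals span $\cT_K^*$ and obey
$\sum_i\rho_i\ell_{u_i}=0$ with all $\rho_i\neq0$. The matrix with columns $\sqrt{\rho_i}\,u_i$ lies
in $\mathcal Y\setminus\mathcal Y_0$. By irreducibility, $\dim_\C\mathcal Y_0<dn-N$.

If $(X,r,K)\in\mathcal P$, then $X\diag(\sqrt{r_1},\dots,\sqrt{r_n})\in\mathcal Y_0$. These $X$ are
thus real points of a complex variety of dimension less than $dn-N$, and form a set of real
dimension less than $dn-N$. Letting $(r,K)$ vary adds $n+m(d-m)$ dimensions, which proves
\eqref{dimP}. \qed

\section{Proof of Lemma \ref{lem:num}}\label{app:num}
Regard \eqref{Psi} as a polynomial $\Psi(\kappa,t)$. Using $N=mb+\binom{m+1}2$, it can be written as
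\[
\Psi(\kappa,t)=e(N-t+e+m-e_0)+\kappa\Big(t-b-2em+\kappa+\frac{e(\kappa-1)}2\Big).
\]
Since $e\ge2$, the function $\Psi(1,t)$ decreases in $t$. From $t\le n=N+m-\delta$ we get
\begin{equation}\label{alpha}
\Psi(1,t)-mb\ \ge\ \alpha:=(e-1)\delta-b-e(e_0-e)-2em+\frac{m(m+3)}2+1 .
\end{equation}
For $\kappa\ge2$, the hypothesis $t\ge N+e-mb/(e-1)$ gives
\begin{equation}\label{beta}
\begin{split}
\frac{\Psi(\kappa,t)-\Psi(1,t)}{\kappa-1}&=t-b-2em+\kappa+1+\frac{e\kappa}2\\
&\ge\ \beta:=\frac{e-2}{e-1}\,mb-b+\frac{m(m+1)}2-2e(m-1)+3 .
\end{split}
\end{equation}
We show that $\alpha>0$ always, and that $\beta\ge0$ when $e\ge3$. This settles every case except
$e=2$, $\kappa\ge2$, which we treat last. Throughout we use $2\le e\le e_0\le m$ and
$(e_0-1)\delta\le mb$. In particular $\delta\le mb$ and $b\ge1$.

\medskip
\noindent\textbf{The range $\delta\ge4b+5$.}
Here $4(e_0-1)<m$, so $e_0\le(m+3)/4$ and $m\ge5$. Since $e\le 2m$,
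\[
e(e_0-e)+2em\le2me_0\le\frac{m(m+3)}2,
\]
and so $\alpha\ge\delta-b+1>0$. If $e\ge3$, then
\[
\beta\ge\frac{(m-2)b}2+\frac{m(m+1)}2-\frac{(m+3)(m-1)}2+3\ge\frac72 .
\]

\medskip
\noindent\textbf{The range $\delta\ge b+m+2$.}
Here $(e_0-1)m<mb$, so $e_0\le b$. Put
\[
\omega=e(e+1-m)+\frac{m(m-3)}2-1 .
\]
We have $(e-2)b-ee_0=(e-2)(b-e_0)-2e_0\ge-2m$. Substituting the bound on $\delta$ in \eqref{alpha},
\[
\alpha\ge(e-2)b-ee_0+e(e+2-m)+\frac{m(m+1)}2-1\ge\omega+e .
\]
If $e\ge3$, we use $mb\ge(e-1)\delta$ and $b\ge e$ in \eqref{beta} to get
\[
\beta\ge(e-3)b-em+4e+\frac{m(m-3)}2-1\ge\omega .
\]
For $e=2$ we have $\omega=(m-2)(m-5)/2\ge-1$, so $\alpha\ge1$. For $e\ge3$ we have $\omega\ge0$.
Indeed, if $m\ge5$, minimizing over real $e$ gives $\omega\ge(m-5)(m+1)/4$. The remaining pairs
$(e,m)=(3,3),(3,4),(4,4)$ give $\omega=2,1,5$.

\medskip
\noindent\textbf{The case $e=2$, $\kappa\ge2$.}
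Now $m\ge\kappa+1\geq3$, and $\Psi$ is nondecreasing in $t$. Substituting $t\ge3m+b-\kappa$ in
\eqref{Psi} and dropping the nonnegative term $2(m-e_0)$ gives
\[
\Psi-mb\ge(m-2)b+(m-1)(m-4)-\kappa(m-1-\kappa).
\]
If $m\ge5$, the right side is at least $3b+\frac34(m-1)(m-5)>0$. If $m\in\{3,4\}$, it is at least
$(m-2)b-2$. For these two values, $\delta\le mb$ rules out $\delta\ge4b+5$, so $b+m+2\le mb$. Thus
$b\ge3$ when $m=3$ and $b\ge2$ when $m=4$. In both cases $(m-2)b-2>0$. \qed

\end{document}
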